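\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thit}{\mathcal{T}_{\mathsf{hitting}}}
\newcommand{\topt}{\mathcal{T}_{\mathsf{opt}}}
\newcommand{\high}[1]{#1_{\mathsf{high}}}
\newcommand{\low}[1]{#1_{\mathsf{low}}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}

\begin{document}

\title{\bf Airdrop Games with Hidden Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an airdrop game with a threshold technology, a new token becomes valuable once $\tau$ of its $n$ recipients contribute. Georganas, Kiayias and Penna showed that logit dynamics can take exponential time to reach this point, however large the airdrop. Their players see how many others contribute. We determine how far the launch time can be improved when the designer controls this information. Efforts are binary, costs are uniform, players are myopic and Bayesian, and everybody knows whether the threshold has been reached.

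For vanishing noise, we find the optimal launch time up to a constant factor for all but finitely many of the rewards that support a good equilibrium. As the reward grows, this time falls in explicit steps from exponential to linear in the inverse noise. For fixed noise and a threshold that is a fixed fraction of $n$, above the level that noise alone sustains, we find a sharp critical reward that separates exponential from polynomial time in $n$. Beyond an explicit fraction, no reward suffices. These lower bounds hold for every disclosure policy, and the matching policies are for players who do not remember earlier messages. When $\tau/n$ and the noise are small, private messages give a fast launch at almost the same reward even under perfect recall. A public record of announcements about the participation level gains at most a polynomial factor.
\end{abstract}

\section{Introduction}
An airdrop gives tokens to potential contributors in the hope that they will do the work that makes the tokens valuable. \citet{GKP} model this as a game and study its logit dynamics. Their main application is a system that needs $\tau$ of its $n$ token holders to contribute, at a cost of $\alpha$ each. They reach two conclusions:
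\begin{itemize}
\item Rewards decide \emph{where} the dynamics settles. For vanishing noise, the good outcome is selected once the airdrop exceeds a critical size $\rho_c$.
\item Rewards do not decide \emph{how fast} it gets there. The hitting time is exponential in the gap between $\tau$ and the participation that noise alone sustains, for every airdrop.
\end{itemize}
The reason for the second conclusion is that the reward matters only to a \emph{pivotal} player, one who completes the threshold. A player who sees that participation is low knows that she is not pivotal.

Players need not see this. Below the threshold the token price is flat and says nothing about participation, so they may have to rely on what the designer reports. A player who \emph{might} be pivotal does respond to the reward. On the other hand, she knows how the reports are produced, and she cannot often be made to believe in a very rare event. This raises two questions:
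\begin{quote}
\emph{For which rewards does the exponential lower bound survive every way of informing the players? Where it does not, how fast can the launch be?}
\end{quote}

\begin{example}[Ten players]\label{ex:intro}
Take the introductory example of \citet{GKP}, with $n=10$, $\tau=5$ and $\alpha=1$. Let $g$ be what each player's tokens gain when the threshold is reached. Their critical reward corresponds to $g=5$. With visible participation and inverse noise $\beta\to\infty$, the launch takes $\Theta(e^{4\beta})$ steps for every $g>1$. With the best disclosure policy, Theorem~\ref{th:vanishing} gives the following times (endpoints are rounded).
\begin{center}
\begin{tabular}{lccccc}
\toprule
$g$ & $(1,\,2.67)$ & $(2.67,\,4.38)$ & $(4.38,\,5.81)$ & $(5.81,\,6.97)$ & $(6.97,\,\infty)$\\
\midrule
time & $\Theta(e^{4\beta})$ & $\Theta(e^{3\beta})$ & $\Theta(e^{2\beta})$ & $\Theta(e^{\beta})$ & $\Theta(\beta)$\\
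\bottomrule
\end{tabular}
\end{center}
The original example has $g=10$, so its exponential delay can be removed without spending another token. For $g=6$ the good outcome is stochastically stable, yet every policy needs exponential time.
\end{example}

\subsection{Our Contribution}

\paragraph{Disclosure policies (Sections~\ref{sec:model} and~\ref{sec:general}).}
We keep the game, the equal allocation and the logit response of \citet{GKP}, and let the designer commit to what each revising player is told. Players always know whether the threshold has been reached. The lower bounds rest on an identity which says that each launch pays for a fixed total amount of incentive. The upper bounds use this incentive to multiply the probability of a launch, starting from the exponentially small probability that noise provides.

\paragraph{Vanishing noise (Section~\ref{sec:vanishing}).}
For fixed $n$ and $\beta\to\infty$, we give explicit rewards $\rho_{\tau-1}<\dots<\rho_0$ such that the optimal time is $\Theta(e^{m\alpha\beta})$ strictly between $\rho_m$ and $\rho_{m-1}$, and $\Theta(\beta)$ above $\rho_0$ (Theorem~\ref{th:vanishing}). The reward $\rho_0$ always exceeds $\rho_c$, and their ratio tends to $1$ as $\tau/n\to0$.

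\paragraph{Non-vanishing noise (Section~\ref{sec:finite}).}
Let $p=1/(1+e^{\alpha\beta})$. For fixed $\beta$ and $\tau=\lceil\theta n\rceil$ with $p<\theta<1$, we find the critical reward to first order as $n\to\infty$. Below it every policy needs $e^{\Omega(n)}$ steps, and above it $O(n^{5/2}\log n)$ steps suffice (Theorem~\ref{th:finite}). For $\theta>1/(2-p)$, the exponential bound holds for every policy and every reward.

\paragraph{Memory (Section~\ref{sec:memory}).}
The lower bounds above allow arbitrary memory. The matching policies are for memoryless players, as in ordinary logit dynamics. The speed-up does not depend on forgetting: if $\tau/n$ is small and $\alpha\beta$ is at least a large multiple of $\ln\tau$, one private bit per revision gives a fast launch with probability close to $1$ under perfect recall, at a reward close to $\rho_c$ (Theorem~\ref{th:recall}). If players instead read a common record of announcements about participation, the original lower bound loses at most a polynomial factor (Theorem~\ref{th:public}).

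\subsection{Related Work}

\paragraph{Airdrops and Participation Games.}
The closest work is \citet{GKP}, whose hitting time bounds concern full disclosure. Related threshold games include discrete public goods \citep{PR} and blockchain participation games \citep{CKM,Zhang}. These three papers study equilibria rather than the time to reach them. We know of no earlier bounds on the launch time of airdrop games that optimize over the players' information.

\paragraph{Information Design.}
We use the commitment model of Bayesian persuasion \citep{KG}, and Lemma~\ref{le:budget} is a form of its consistency condition on posteriors. \citet{FHT} study persuasion of a logit receiver, and \citet{DE} let the designer control information about past moves. In coordination games, \citet{MOT} and \citet{KSU} select equilibria by informing players about an external state that can make an action dominant. Our game has no such state. The only uncertainty is about the play itself.

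\paragraph{Ideas Used Here.}
Hiding a costly recommendation among beneficial ones comes from incentivized exploration \citep{KMP,MSS}. \citet{SS} showed that the probability of such recommendations can then grow exponentially, and our upper bounds adapt this idea. Contagion from a rare event goes back to \citet{Rub}. Uncertainty about one's position in a sequence is used by \citet{GS} and \citet{GM}, and a secret starting date appears in \citet{AB}. In our setting, persuaded players leave again and the initial rare event has to come from noise. These two effects determine the critical rewards and times.

\paragraph{Logit Dynamics.}
The dynamics is due to \citet{Blume}. Convergence times of logit and related dynamics are studied by \citet{MS}, \citet{Aul} and \citet{EFI}. \citet{BBM} lead dynamics to good states by proposing a strategy that players may choose to follow. In our model a message acts only through the posterior it induces.

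\section{Modeling Hidden Participation}\label{sec:model}

\subsection{The Game and the Dynamics}

\paragraph{The game.}
Each of $n$ players either contributes, at cost $\alpha>0$, or is \emph{idle}. The \emph{level} $\ell$ is the number of contributors. The system has value $\low{V}$ for $\ell<\tau$ and $\high{V}=\low{V}+\Delta_V$ for $\ell\ge\tau$, where $\Delta_V>0$ and $2\le\tau\le n$. A fraction $\rho>0$ of the tokens is split equally, so reaching the threshold is worth
\[
g:=\rho\,\Delta_V/n
\]
to each player. We state most results in terms of $g$; the designer can afford any $g\le\Delta_V/n$. The critical reward of \citet[Theorem~6]{GKP} is $\rho_c=\alpha n\tau/\Delta_V$, which corresponds to $g=\alpha\tau$.

\paragraph{Logit response.}
A player is \emph{pivotal} if exactly $\tau-1$ others contribute. If she assigns probability $\mu$ to this event, contributing changes her expected utility by $g\mu-\alpha$. With inverse noise $\beta>0$, she contributes with probability $q(g\mu)$, where
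\[
q(b):=\frac{1}{1+e^{\beta(\alpha-b)}}\ ,\qquad p:=q(0)<\frac12\ .
\]
Note that $p\le q(b)\le e^{\beta b}p$ for $b\ge0$.

\paragraph{Dynamics.}
Initially everybody is idle. At each step $t=1,2,\dots$ a uniformly random player, the \emph{reviser}, chooses her action anew. The step is an \emph{entry} if an idle player starts to contribute. Let $\ell_t$ be the level after step $t$. The \emph{launch} occurs at step $H:=\min\{t:\ell_t=\tau\}$, and we follow the process up to this step.

\paragraph{Disclosure policies.}
The designer commits to a commonly known \emph{policy}. At step $t$ it gives the reviser a signal from a finite set. The signal may depend on the entire history, on her identity, and on private coins. Her \emph{view} consists of the signal, the date $t$, her identity, her current action, and the fact that $t\le H$, which the token price reveals. Let
\[
\mu_t:=\Pr[\text{the reviser at step $t$ is pivotal}\mid\text{her view}]\ .
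\]
She contributes with probability $q(g\mu_t)$, using fresh randomness. The posterior at step $t$ depends only on the policy and on behavior at earlier steps, so each policy defines a unique process. A contributor cannot be pivotal before the launch. She therefore has $\mu_t=0$ and leaves with probability $1-p$ under every policy.

\subsection{Objective and Benchmark}
The hitting time of a policy is $\thit:=\E[H]$, and $\topt$ is its infimum over all policies. After the launch the designer can disclose everything. The level then falls below $\tau$ with probability at most $e^{-\beta(g-\alpha)}$ per step.

\emph{Full disclosure} gives the dynamics of \citet{GKP}. Put $\pi(k):=\binom nk p^k(1-p)^{n-k}$, and let $u_k$ be the probability of an entry at level $k$. The formula for birth and death chains \citep{PT} gives
\begin{align}\label{eq:benchmark}
\thit=\sum_{k=0}^{\tau-1}\frac{\pi(0)+\dots+\pi(k)}{\pi(k)\,u_k}\ \ge\ \frac{\pi(\ell)}{\pi(\tau-1)}\qquad\text{for all }\ell<\tau\ .
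\end{align}
The last bound does not involve the reward. For fixed $n$ and $g>\alpha$, the sum is $\Theta(e^{(\tau-1)\alpha\beta})$ as $\beta\to\infty$.\footnote{Theorem~10 of \citet{GKP} states its first lower bound with exponent $\tau-\ell$. The technology is flat only up to level $\tau-1$, so for large rewards the exponent should be $\tau-1-\ell$. This does not affect their qualitative conclusion.}

\subsection{Special Classes of Policies}
Anything a player remembers can be made part of her signal. Lower bounds for all policies thus cover all assumptions on memory. We single out three classes.

\paragraph{Memoryless Policies.}
The signal is a random function of the date and the current level. The designer does not need to know who contributes.

\paragraph{Perfect Recall.}
The signal consists of a new private message, together with the dates, messages and actions of all the reviser's earlier revisions.

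\paragraph{Public Records.}
Before step $t$, the designer publishes an announcement $z_t$, which is a random function of the past levels and announcements. The signal is $(z_1,\dots,z_t)$.

\section{Disclosure policies: Main tools}\label{sec:general}

\subsection{The incentive that a launch provides}
We write $\E[X;A]$ for $\E[X\mathbf 1_A]$. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{le:budget}
For every policy and every step $t$,
\begin{align}
\E[\mu_t;\ t\le H]&\le\Pr[t\le H,\ \ell_{t-1}=\tau-1]\ ,\label{eq:budget1}\\
\E[\mu_t;\ t\le H\text{ and step $t$ is an entry}]&=\Pr[H=t]\ .\label{eq:budget2}
\end{align}
\end{lemma}

By \eqref{eq:budget2}, the perceived benefits $g\mu_t$ of all entrants add up, on average, to $g$ per launch. Full disclosure gives all of this to the last entrant. Other policies can spread it over earlier entrants, but cannot increase it.

\subsection{Amplifying a rare event}

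\begin{definition}\label{def:campaign}
A \emph{campaign} with \emph{base} $m$ consists of a distribution $\nu$ on the levels $m,\dots,\tau-1$ and, for each of these levels, a distribution over finitely many messages. Consider a single revision in which the level is drawn from $\nu$ and the reviser responds to her posterior given her action and the message. Let $\nu'$ be the distribution of the resulting level. The campaign has \emph{growth} $\lambda\in(0,1]$ if
\[
\nu'(k)\ge(1+\lambda)\,\nu(k)\qquad\text{for all }m<k\le\tau-1\ .
\]
Its \emph{yield} is $\varphi:=\nu'(\tau)$.
\end{definition}

A campaign with positive growth takes in probability at its base and produces more than it needs at all higher levels. The designer can run it with tiny probability at first, and scale it up by a factor $1+\lambda$ per step. Scaling leaves all posteriors unchanged. It can continue until the campaign is limited by how often noise reaches the base.

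\begin{lemma}\label{le:amplify}
Suppose a campaign has base $m$, growth $\lambda$ and yield $\varphi>0$. For every level $h\le m$, there is a memoryless policy with
\[
\thit=O\left(\frac1{\pi(h)}\left[n\ln\frac{4n}{\pi(h)}+\frac\tau\lambda\ln\frac np+\frac n\varphi\Big(\frac np\Big)^{m-h}\right]\right),
\]
where the implied constant is absolute.
\end{lemma}

\section{Optimal launch time}

\subsection{Vanishing noise}\label{sec:vanishing}

\paragraph{Intuition.}
Suppose every idle reviser enters and every revising contributor leaves. The level then moves as an Ehrenfest urn. Let $w_k$ be the expected number of entries at level $k$ up to the launch, and let $J_m$ count those at levels $m$ and above:
\begin{align}\label{eq:w}
w_{\tau-1}:=1\ ,\qquad w_k:=1+\frac{k+1}{n-k-1}\,w_{k+1}\ ,\qquad J_m:=\sum_{k=m}^{\tau-1}w_k\ .
\end{align}
Each deliberate entry needs a perceived benefit of about $\alpha$. By Lemma~\ref{le:budget}, a launch can pay for the climb from level $m$ if $g>\alpha J_m$. The first $m$ entries must then come from noise. One might hope that leftover incentive could make these entries more likely. The lower bound shows that this gains only a constant factor.

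\begin{theorem}\label{th:vanishing}
Fix $n,\tau,\alpha,g$ and let $\beta\to\infty$. The following holds, with constants depending only on the fixed parameters.
\begin{enumerate}
\item (Lower Bound). Every policy has $\thit=\Omega(\beta)$. If $1\le m\le\tau-1$ and $g<\alpha J_{m-1}$, then every policy has $\Pr[H\le T]=O(Te^{-m\alpha\beta})$ for all $T$, and hence $\thit=\Omega(e^{m\alpha\beta})$.
\item (Upper Bound). If $0\le m\le\tau-1$ and $g>\alpha J_m$, then some memoryless policy has $\thit=O(\beta+e^{m\alpha\beta})$.
\end{enumerate}
\end{theorem}

The policy in the upper bound has only three messages: ``pivotal'', ``not pivotal'' and ``possibly pivotal''. To express the theorem in terms of the airdrop, note that \eqref{eq:w} gives $w_k>1$ for $k\le\tau-2$. For $\tau\le n/2$, a geometric series gives $w_k\le(n-\tau+1)/(n-2\tau+2)$.

\begin{corollary}\label{cor:stairs}
Let $\rho_m:=\rho_c\,J_m/\tau$. In the setting of Theorem~\ref{th:vanishing},
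\[
\topt=\begin{cases}\Theta(e^{m\alpha\beta})&\text{if }\rho_m<\rho<\rho_{m-1}\text{ and }1\le m\le\tau-1\ ,\\ \Theta(\beta)&\text{if }\rho>\rho_0\ .\end{cases}
\]
Moreover $\rho_0>\rho_c$, and for $\tau\le n/2$,
\[
\Big(1-\frac m\tau\Big)\rho_c\ \le\ \rho_m\ \le\ \frac{n-\tau+1}{n-2\tau+2}\Big(1-\frac m\tau\Big)\rho_c\ .
\]
\end{corollary}

Below $\rho_{\tau-1}$ we have $g<\alpha$, and the game has no good equilibrium.

\subsection{Non-vanishing noise}\label{sec:finite}
We now fix $\beta$ and let $n$ grow. Noise keeps the level near $pn$, so the hard case is $\tau=\lceil\theta n\rceil$ with $\theta>p$.

\paragraph{Intuition.}
Suppose idle revisers at level $xn$ perceive a benefit $b$. The ratio of exits to entries is then
\[
R(x,b):=\frac{x(1-p)}{(1-x)\,q(b)}\ .
\]
If $R(x,b)<1$, gaining one level takes about $1/(1-R(x,b))$ entries, and each uses up an amount $b$ of incentive. The cheapest rate at level $xn$, and its integral, are
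\begin{align}\label{eq:Gamma}
\psi(x):=\inf\left\{\frac{b}{1-R(x,b)}:\ b>0,\ R(x,b)<1\right\},\qquad \Gamma:=\int_p^\theta\psi(x)\,dx\ ,
\end{align}
where $\inf\emptyset=\infty$. The integral is finite exactly when $\theta<1/(2-p)$.

\begin{theorem}\label{th:finite}
Fix $\alpha,\beta,G>0$ and $\theta\in(p,1)$. Let $\tau=\lceil\theta n\rceil$, $g=Gn$ and $n\to\infty$.
\begin{enumerate}
\item (Lower Bound). If $G<\Gamma$, then every policy has $\Pr[H\le T]\le Te^{-\Omega(n)}$ for all $T$, and hence $\topt=e^{\Omega(n)}$.
\item (Upper Bound). If $G>\Gamma$, then some memoryless policy has $\thit=O(n^{5/2}\log n)$.
\item (Large Thresholds). If $\theta>1/(2-p)$, then the bound of Part~1 holds uniformly over all $g>0$, however fast $g$ grows with $n$.
\end{enumerate}
\end{theorem}

The critical reward for a fast launch is thus $\Gamma n^2/\Delta_V$ to first order. To compare it with $\rho_c\sim\alpha\theta n^2/\Delta_V$, fix $\theta<1/2$ and let $\beta$ grow. Then $q(b)$ tends to $1$ for $b>\alpha$ and to $0$ for $b<\alpha$, so $\psi(x)\to\alpha(1-x)/(1-2x)$. By dominated convergence,
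\[
\frac{\Gamma}{\alpha\theta}\ \longrightarrow\ \frac12+\frac1{4\theta}\ln\frac1{1-2\theta}\ .
\]
This ratio is close to $1$ for small thresholds, and it diverges as the threshold approaches one half of the players.

\section{Players with memory}\label{sec:memory}
A player with memory is harder to persuade. If she heard a moment ago that no campaign was running, she has reason to doubt that the threshold is now within reach. The next policy therefore approaches only players who have not revised recently. It runs a single short recruitment period with a secret starting date, so that an approached player cannot tell whether she is early or late in it.

\begin{theorem}[perfect recall]\label{th:recall}
For every $\eps\in(0,1/10]$ there is a constant $C_\eps$ with the following property. Suppose that
\[
n\ge4\tau/\eps^2\ ,\qquad\rho\ge(1+7\eps)\rho_c\ ,\qquad\alpha\beta\ge C_\eps\ln\tau\ .
\]
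Then some perfect recall policy, with one private bit per revision, has $\Pr[H\le T]\ge1-4\eps$ for some $T=O(\alpha\beta\tau^2/\eps)$.
\end{theorem}

The reward is optimal up to the factor $1+7\eps$. Indeed, for $\rho<\rho_c$, Theorem~\ref{th:vanishing} with $m=1$ shows that the probability of a launch within $O(\beta)$ steps vanishes as $\beta\to\infty$.

A public record cannot amplify a rare event in this way. It affects behavior noticeably only once it makes the pivotal level plausible, and it can do so only rarely.

\begin{theorem}[public records]\label{th:public}
For all values of the parameters, every public record policy, every $T$ and every $\ell\le\tau-2$,
\[
\Pr[H\le T]\ \le\ e\,(1+\beta g\tau)\,T\cdot\frac{\pi(\tau-1)}{\pi(\ell)}\ .
\]
\end{theorem}

Thus the lower bound in \eqref{eq:benchmark} holds for public records up to a factor $O(1+\beta g\tau)$. In Example~\ref{ex:intro} with $g=10$, every public record needs $\Omega(e^{4\beta}/\beta)$ steps.

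\section{Conclusions and future work}
For threshold technologies, the failure of rewards to speed up a launch depends on what the players see. When the designer controls this information, rewards buy speed at a rate that we have determined for vanishing noise, and with a sharp transition for fixed noise.

Several cases remain open. We have not treated rewards exactly at the critical values. Under perfect recall, we match only the reward needed for a fast launch, and only when $\tau/n$ and the noise are small. Finally, our lower bounds use the fact that players know whether the launch has occurred. A designer who can hide the token price as well may be able to keep contributors from leaving.

\appendix
\section{Postponed Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:budget}}
\begin{proof}
By the definition of $\mu_t$, the left side of \eqref{eq:budget1} is the probability that $t\le H$ and the reviser is pivotal. This event implies $\ell_{t-1}=\tau-1$. Given her view, the reviser's choice is independent of whether she is pivotal. Hence the left side of \eqref{eq:budget2} is the probability that $t\le H$ and a pivotal player enters at step $t$. This is the event $H=t$.
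\end{proof}

\subsection{Proof of Lemma~\ref{le:amplify}}
\begin{proof}
Let $\delta:=\pi(h)/4$. The policy works in rounds with deterministic starting dates. We describe one round, condition on no launch before it, and count steps from its start. Every reviser in the round knows the conditioning event. The policy treats players symmetrically, so a reviser's identity tells her nothing.

\emph{The policy.} Let $P_t(k):=\Pr[H>t,\ \ell_t=k]$. Put
\[
t_0:=\lceil n\ln(n/\delta)\rceil\ ,\qquad t_1:=t_0+\tau\ ,\qquad\bar c:=\frac\delta n\Big(\frac pn\Big)^{m-h}\ .
\]
Let $c_t:=0$ for $t<t_1$, and $c_t:=\bar c\,\min\{1,(p/n)^\tau(1+\lambda)^{t-t_1}\}$ for $t\ge t_1$. If $\ell_t=k$, the designer \emph{marks} step $t+1$ with probability $c_t\nu(k)/P_t(k)$, where $\nu(k)=0$ for $k<m$. In a marked step she sends the campaign's message. In an unmarked step she reveals whether the level is $\tau-1$, using two other messages. The round ends at the first $t$ with $\Pr[H\le t]\ge\delta$.

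Step $t+1$ is well defined provided that
\begin{align}\label{eq:feasible}
P_t(k)\ge c_t\,\nu(k)\qquad\text{for all }k\ .
\end{align}
In that case the level in a marked step has distribution $\nu$, so the posteriors are those of Definition~\ref{def:campaign}. Therefore
\begin{align}\label{eq:grow}
P_{t+1}(k)\ge(1+\lambda)\,c_t\,\nu(k)\quad(m<k<\tau)\ ,\qquad\Pr[H=t+1]\ge c_t\,\varphi\ .
\end{align}

\emph{Feasibility.} We prove \eqref{eq:feasible} by induction, for each $t$ at which the round has not ended. It is trivial for $t<t_1$, so let $t\ge t_1$.

Consider a shadow process with the same initial profile and the same revisers, in which every reviser contributes with probability $p$. Generate the choices of both processes from the same uniform random numbers. In an unmarked step, the actual reviser either uses probability $p$, or is pivotal and uses a larger probability. So the two choices agree unless the launch occurs. Before the launch, the two profiles can thus differ only at players whose last revision was marked. For $s\le t$, the probability that such a player exists after step $s$ is at most
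\[
\sum_{u\le s}\bar c\,(1-1/n)^{s-u}\le n\bar c\le\delta\ .
\]
For $s\ge t_0$, all players have revised except with probability at most $\delta$. The shadow level then equals $h$ with probability at least $\pi(h)-\delta=3\delta$. Also $\Pr[H\le s]<\delta$. Hence $P_s(h)\ge\delta$ for $t_0\le s\le t$.

Whatever the past, each step up to the launch is an entry with probability at least $p/n$. Taking $s=t-(k-h)$ gives
\[
P_t(k)\ge\delta\,(p/n)^{k-h}\qquad(h\le k<\tau)\ .
\]
This proves \eqref{eq:feasible} for $k=m$, and for all $k$ when $t=t_1$. The remaining cases follow from \eqref{eq:grow} at time $t-1$, because $c_t\le(1+\lambda)c_{t-1}$ for $t>t_1$.

\emph{Time.} We have $c_t=\bar c$ from time $t_1+\lceil\tau\ln(n/p)/\ln(1+\lambda)\rceil$ on. By \eqref{eq:grow}, the round ends within $\lceil\delta/(\bar c\varphi)\rceil$ further steps. Each round launches with conditional probability at least $\delta$, so the expected number of rounds is at most $1/\delta$. The bound follows.
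\end{proof}

\subsection{Proof of Theorem~\ref{th:vanishing} (Part 1)}
\begin{proof}
Let $y_t$ be the probability of at least one entry in the first $t$ steps. Level $\tau-1\ge1$ requires an earlier entry. By \eqref{eq:budget1} and Markov's inequality, $\Pr[t\le H,\ g\mu_t>\alpha/2]\le(2g/\alpha)y_{t-1}$. Since $q(\alpha/2)\le e^{-\alpha\beta/2}$,
\[
y_t\le(1+2g/\alpha)\,y_{t-1}+e^{-\alpha\beta/2}\ .
\]
Thus $\Pr[H\le t]\le y_t\le t(1+2g/\alpha)^te^{-\alpha\beta/2}$, which gives $\thit=\Omega(\beta)$.

Now put $r:=m-1\le\tau-2$ and assume $g<\alpha J_r$. Fix a policy and a horizon $T$. Let $N_k$ be the expected number of steps $t\le\min\{T,H\}$ with $\ell_{t-1}=k$, and let $U_k$ be the expected number of entries among them. Put
\[
P:=\Pr[H\le T]=U_{\tau-1}\ ,\qquad W:=\sum_{k=r}^{\tau-1}U_k\ .
\]
All asymptotic estimates below are uniform in the policy and in $T$.

\emph{Step 1: counting crossings.} The number of moves from $k$ to $k+1$ is at least the number of reverse moves, and exceeds it by one if the launch occurs. Hence
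\begin{align}\label{eq:cross}
U_k\ge P+(1-p)\frac{k+1}{n}N_{k+1}\qquad(0\le k\le\tau-2)\ .
\end{align}
Also $U_{k+1}\le\frac{n-k-1}{n}N_{k+1}$, because only idle players enter. Downward induction using \eqref{eq:w} gives $U_k\ge(1-p)^{\tau-1-k}w_kP$. Together with \eqref{eq:cross} and $p<1/2$, this yields
\begin{align}\label{eq:flows}
W\ge(1-p)^\tau J_rP\ ,\qquad N_{k+1}\le2nU_k\ ,\qquad\sum_{k=r+1}^{\tau-1}N_k\le2nW\ .
\end{align}

\emph{Step 2: levels $r$ and above.} Fix $a$ with $g/J_r<a<\alpha$. We classify entries by the perceived benefit $b=g\mu_t$ and bound their expected numbers.
\begin{itemize}
\item Entries at level $k$ with $b\le1/\beta$ number at most $q(1/\beta)N_k\le e\,pN_k$.
\item By \eqref{eq:budget1}, \emph{revisions} with $b>1/\beta$ number at most $\beta gN_{\tau-1}$. So entries with $1/\beta<b\le a$ number at most $q(a)\beta gN_{\tau-1}$. This is $o(1)\,W$ by \eqref{eq:flows}.
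\item By \eqref{eq:budget2}, entries with $b>a$ number at most $gP/a$. By \eqref{eq:flows}, this is at most $(g/(aJ_r)+o(1))\,W$.
\end{itemize}
Entries of the first kind at levels above $r$ number at most $2ne\,pW=o(1)\,W$. Adding up,
\[
W\le e\,pN_r+\Big(\frac{g}{aJ_r}+o(1)\Big)W\ .
\]
Since $g<aJ_r$, we obtain $W=O(pN_r)$.

\emph{Step 3: levels below $r$.} We show that $W=O(p^{r-k+1}N_k)$ for $k=r,r-1,\dots,0$. Step~2 is the case $k=r$. Let $k<r$ and assume the claim for $k+1$. By \eqref{eq:flows}, $W=O(p^{r-k}U_k)$, and so $N_{\tau-1}\le2nW=O(pU_k)$. Splitting the entries at level $k$ according to whether $b\le1/\beta$ gives
\[
U_k\le e\,pN_k+\beta gN_{\tau-1}\le e\,pN_k+O(\beta p)\,U_k\ .
\]
As $\beta p\to0$, we get $U_k=O(pN_k)$, which proves the claim for $k$.

Finally $N_0\le T$, so $P\le W=O(p^mT)=O(Te^{-m\alpha\beta})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vanishing} (Part 2)}
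\begin{proof}
For $\eps\ge0$, define
\[
y_{\tau-1}:=1\ ,\qquad y_k:=1+\eps(\tau-1-k)+\frac{k+1}{n-k-1}\,y_{k+1}\qquad(m\le k\le\tau-2)\ .
\]
For $\eps=0$ these numbers sum to $J_m$. We can therefore fix $\eps>0$ with $g>\alpha\sum_ky_k$. Consider the campaign with a single message in which $\nu(k)$ is proportional to the weight $y_kn/(n-k)$. An idle reviser has posterior $1/\sum_ky_k>\alpha/g$. As $\beta\to\infty$, idle revisers enter and revising contributors leave with probability tending to $1$.

In this limit, weight $y_k$ moves from $k$ to $k+1$. For $k\le\tau-2$, weight $\frac{k+1}{n-k-1}y_{k+1}$ moves back. The net flow from $k$ to $k+1$ is thus $1+\eps(\tau-1-k)$ for all $m\le k\le\tau-1$. Each level $k$ with $m<k<\tau$ gains weight $\eps$, and level $\tau$ receives weight $1$. The weights do not depend on $\beta$, so for large $\beta$ the growth and the yield are bounded away from $0$. Lemma~\ref{le:amplify} with $h=0$ and $\pi(0)\to1$ gives $\thit=O(\beta+p^{-m})$.
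\end{proof}

\subsection{Proof of Theorem~\ref{th:finite} (Parts 1 and 3)}
We first record some properties of $\psi$. It is non-decreasing, and it is finite exactly for $x<x^*:=1/(2-p)$. Since $q(b)\le e^{\beta b}p$, the condition $R(x,b)<1$ forces
\[
b>\frac1\beta\ln\frac{x(1-p)}{(1-x)p}\ .
\]
So $\psi(x)>0$ for $x>p$. Moreover $1-R(x,b)\le1-\frac{x(1-p)}{1-x}=O(x^*-x)$ as $x\uparrow x^*$. Hence $\psi(x)=\Omega(1/(x^*-x))$, and $\Gamma$ is finite exactly when $\theta<x^*$.

\begin{proof}
Suppose $G<\Gamma$. By taking a lower Riemann sum, choose $p<x_0<\dots<x_K=\theta$ and finite numbers $0<f_j<\psi(x_j)$ such that
\[
F:=\sum_{j=0}^{K-1}f_j\,(x_{j+1}-x_j)>G\ .
\]
Let $A_j:=\lceil x_jn\rceil$. A \emph{$j$-passage} is a sequence of consecutive steps, ending by time $\min\{T,H\}$, that leads from level $A_j$ to level $A_{j+1}$ without going below $A_j$. It is \emph{cheap} if the sum of $g\mu_t$ over its entries is at most $f_j(A_{j+1}-A_j)$.

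\emph{Cheap passages are rare.} Fix $j$ and a finite $f$ with $f_j<f<\psi(x_j)$. Let
\[
X_t:=f\cdot(\ell_t-\ell_{t-1})-\min\{g\mu_t,f\}\cdot\mathbf 1\{\text{step $t$ is an entry}\}\ .
\]
Condition on any past with $t\le H$ and $\ell_{t-1}\ge A_j$. The reviser is idle with probability at most $1-x_j$, and an exit occurs with probability at least $x_j(1-p)$. The conditional mean of $X_t$ is therefore at most
\[
\max_{0\le b\le f}\big[(1-x_j)q(b)(f-b)-x_j(1-p)f\big]
=\max_{0\le b\le f}(1-x_j)\,q(b)\,\big[f\,(1-R(x_j,b))-b\big]\ .
\]
The last bracket is negative for every $b$. For $b=0$ this holds because $R(x_j,0)>1$. For $b>0$ it is clear if $R(x_j,b)\ge1$, and it follows from $f<\psi(x_j)$ otherwise. By compactness, the maximum is a negative constant $-\kappa$.

Since $|X_t|\le f$, for a small constant $\xi>0$ the conditional mean of $e^{\xi X_t}$ is at most $1-\xi\kappa+\xi^2f^2\le1$. Start at any time at which the level is $A_j$, and stop when the level falls below $A_j$ or the launch occurs. Then $\exp(\xi\sum X_t)$ is a nonnegative supermartingale. Along a cheap $j$-passage, $\sum X_t\ge(f-f_j)(A_{j+1}-A_j)=\Omega(n)$. Apply the maximal inequality and take a union bound over $j$ and the starting time. A cheap passage exists with probability at most $Te^{-\Omega(n)}$.

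\emph{Other launches cannot be paid for.} Let $P:=\Pr[H\le T]$. Suppose $H\le T$. For each $j$, consider the steps between the first visit to $A_{j+1}$ and the last visit to $A_j$ before it. These steps form a $j$-passage, and the $K$ passages are disjoint. If none is cheap, the sum of $g\mu_t$ over all entries is at least $Fn-O(1)$. Summing \eqref{eq:budget2} over $t\le T$ gives
\[
Gn\,P\ \ge\ (Fn-O(1))\,\big(P-Te^{-\Omega(n)}\big)\ .
\]
Since $F>G$, it follows that $P\le Te^{-\Omega(n)}$. This proves Part~1.

For Part~3, fix $x\in(x^*,\theta)$. At levels $xn$ and above, the conditional mean of $\ell_t-\ell_{t-1}$ is at most $(1-x)-x(1-p)<0$, for every policy and reward. Apply the same supermartingale argument with $X_t=\ell_t-\ell_{t-1}$. A passage from $\lceil xn\rceil$ to $\tau$ occurs by time $T$ with probability at most $Te^{-\Omega(n)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite} (Part 2)}
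\begin{proof}
Here $\Gamma$ is finite, so $\psi$ is bounded on $[p,\theta]$. By taking an upper Riemann sum, choose $p=x_0<\dots<x_K=\theta$, numbers $b_1,\dots,b_K>0$ and $\eps>0$ such that $R_j:=R(x_j,b_j)<1$ and
\begin{align}\label{eq:upper-sum}
(1+\eps)\sum_{j=1}^K\frac{(x_j-x_{j-1})\,b_j}{1-R_j}<G\ .
\end{align}
Let $n$ be large. We construct a campaign with base $m:=\lceil pn\rceil$ and messages $1,\dots,K$, in which message $j$ induces the posterior $b_j/g$.

\emph{Weights.} Partition the levels $m,\dots,\tau-2$ into the sets $I_j$ of those $k$ with $x_{j-1}n\le k<x_jn$. Put $d_k:=(1-p)k/n$. For $k\in I_j$ put $u_k:=(1-k/n)q(b_j)$, so that $d_k/u_k\le R_j$. For a parameter $z>0$, define weights $v_k$ by
\begin{align}\label{eq:weights}
v_{\tau-1}:=z\ ,\qquad u_kv_k:=1+\eps\,\frac{\tau-1-k}{n}+d_{k+1}v_{k+1}\qquad(m\le k\le\tau-2)\ .
\end{align}
Each $u_kv_k$ is an affine function of $z$. Since $\max_jR_j<1$, the constant terms lie between $1$ and $O(1)$, and the coefficients of $z$ are nonnegative and sum to $O(1)$. Let $Y_j:=\sum_{k\in I_j}u_kv_k$, and let $\nu$ be proportional to $v$.

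\emph{Messages.} Levels in $I_j$ send message $j$. The total weight of idle revisers at these levels is $Y_j/q(b_j)$. The posterior after message $j$ is therefore $b_j/g$, provided that the pivotal revisers who receive it have weight
\[
M_j:=\frac{b_j}{g-b_j}\cdot\frac{Y_j}{q(b_j)}\ .
\]
We let level $\tau-1$ send message $j$ with probability proportional to $M_j$. This has the required effect if
\[
\frac{n-\tau+1}{n}\,z=\sum_jM_j\ .
\]
The right side is affine in $z$, with constant term $\Theta(1)$ and slope $O(1/n)$, because $g=Gn$. The left side has slope at least $1-\theta$. Hence the equation has a solution $z=\Theta(1)$, which we now fix. All weights $v_k$ are then $\Theta(1)$, and the entry probability at each level $k\le\tau-2$ is indeed $u_k$.

\emph{Growth and yield.} Summing \eqref{eq:weights} over $I_j$ gives
\[
Y_j\le(1+\eps)(x_j-x_{j-1})n+R_jY_j+O(1)\ .
\]
The weight that moves to level $\tau$ is $\sum_jq(b_j)M_j=\sum_jb_jY_j/(g-b_j)$. It is $\Omega(1)$, and by \eqref{eq:upper-sum} it is less than $1$ for large $n$. By \eqref{eq:weights}, the net flow from $k$ to $k+1$ is $1+\eps(\tau-1-k)/n$ for $m\le k\le\tau-2$. So every level $k$ with $m<k<\tau$ gains weight at least $\eps/n$. The total weight is $\Theta(n)$, and thus the growth and the yield are both $\Omega(1/n)$.

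By Stirling's formula, $\pi(m)=\Theta(n^{-1/2})$. Lemma~\ref{le:amplify} with $h=m$ gives $\thit=O(n^{5/2}\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:recall}}
\begin{proof}
Put
\[
L:=\lfloor(1+\eps)\tau\rfloor\ ,\qquad T:=2L+\Big\lceil\frac L\eps\ln\big(L\,(2/p)^\tau\big)\Big\rceil\ ,\qquad\zeta:=e^{-\eps\alpha\beta}\ .
\]
For a large enough $C_\eps$, we have $T=O(\alpha\beta\tau^2/\eps)$ and $T\zeta\le\eps$. Since $L\le1.1\tau$ and $n-1\ge3\tau/\eps^2$, we also have
\begin{align}\label{eq:small}
\frac{L}{n-1}+\frac{2L^2}{\eps\tau(n-1)}\le\eps\ .
\end{align}

\emph{The policy.} The designer draws a secret date $S\in\{L+1,\dots,T\}$ with probabilities $\omega_s$ proportional to $e^{\eps s/L}$. The choice of $T$ gives $L\omega_{2L}\le(p/2)^\tau$. The steps $S,\dots,S+L-1$ are \emph{active}. Before each active step, she \emph{blocks} exactly $L$ players for that step, chosen by a fixed rule so as to include all revisers of the previous $L$ steps. An idle reviser hears \yes\ if she is pivotal, or if the step is active and she is not blocked. Every other reviser hears \no.

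A reviser \emph{obeys} if she contributes after \yes\ and is idle after \no. The message \no\ gives posterior $0$. The message \yes\ gives posterior $1$ to a player who revised in the previous $L$ steps. In both cases she disobeys with probability at most $\zeta$. Call a view \emph{fresh} if the player now hears \yes, did not revise in the previous $L$ steps, and heard \no\ and stayed idle at all her earlier revisions. If everybody has obeyed so far and $t<S+L$, these three cases are the only possible ones, because the level stays at $0$ before step $S$.

\emph{Claim.} Every fresh view at a step $t\le T$ has posterior $\mu\ge(1-\eps)^3/L$.

For $\eps\le1/10$ we have $(1+7\eps)(1-\eps)^3\ge(1+\eps)^2$. The claim therefore gives $g\mu\ge(1+\eps)\alpha$, so a player with a fresh view also disobeys with probability at most $\zeta$.

We prove the claim by induction on $t$. Fix a fresh view of player $i$ at step $t$. Let $\Q$ be the law of the following process. Player $i$ revises exactly at the dates in her view and is forced to stay idle. The other revisers are uniform among the other $n-1$ players, who use their actual response rules. Let $E$ be the event that $H\ge t$ and $i$ hears the messages in her view. On $E$, the actual probability of a history and its $\Q$-probability differ by a factor that depends only on the view. Hence $\mu=\Q[D\mid E]$, where $D$ is the event $\ell_{t-1}=\tau-1$.

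Let $A$ be the event that step $t$ is active. Then $E\setminus A\subseteq D$. In particular $\mu=1$ for $t\le L$. For $t>L$ we have $\Q[A]\le L\omega_t$, and we distinguish two cases.

\emph{Case $L<t<2L$.} Here $\Q[E\setminus D]\le L\omega_{2L}\le(p/2)^\tau$. The event $E\cap D$ occurs if $S>t$, nobody enters before step $t-\tau+1$, and the steps $t-\tau+1,\dots,t-1$ are all entries. Player $i$ does not revise in these last steps, and each of them selects an idle player with probability at least $1/2$. So
\[
\Q[E\cap D]\ge(1-L\omega_{2L})(1-p)^{2L}(p/2)^{\tau-1}\ge\tfrac14(p/2)^{\tau-1}\ge(p/2)^\tau\ .
\]
Thus $\mu\ge1/2\ge1/L$.

\emph{Case $t\ge2L$.} Since $E\setminus A\subseteq D$,
\begin{align}\label{eq:posterior}
\mu\ge\Q[D\mid E\cap A]\ge\frac{\Q[D\cap E\cap A]}{L\omega_t}\ .
\end{align}
Condition on $S=t-j$ with $0\le j<L$. Suppose for the moment that everybody obeys with certainty. The earlier revisions of $i$ precede $S$, so she hears \no\ at all of them. During the active steps, every contributor is blocked. At a level $k\le\tau-2$, whether or not $i$ is blocked, the level moves up, moves down, and stays put with probabilities at least
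\[
\frac{n-L-1}{n-1}\ ,\qquad\frac{k}{n-1}\ ,\qquad\frac{L-k-1}{n-1}\ ,
\]
respectively. Consider the chain that starts at $0$, has exactly these transition probabilities, and is killed with the remaining probability $1/(n-1)$. Let $\kappa_j$ be the probability that it first reaches $\tau-1$ after $j$ steps. Under certain obedience, $D\cap E$ has probability at least $\kappa_j$. By the induction hypothesis, each obedient history keeps at least a fraction $(1-\zeta)^T\ge1-\eps$ of its probability under $\Q$. Therefore
\[
\Q[D\cap E\mid S=t-j]\ge(1-\eps)\,\kappa_j\ .
\]
Suppose the chain survives $L-1$ steps without reaching $\tau-1$. Then at least $(L-\tau+1)/2>\eps\tau/2$ of these steps stay put or move down, and the expected number of such steps is at most $L^2/(n-1)$. The chain is killed in this period with probability at most $L/(n-1)$. Markov's inequality and \eqref{eq:small} give $\sum_{j<L}\kappa_j\ge1-\eps$. Finally $\omega_{t-j}\ge(1-\eps)\omega_t$. The numerator in \eqref{eq:posterior} is thus at least $(1-\eps)^3\omega_t$, which proves the claim.

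\emph{Launch probability.} The active steps extend beyond $T$ with probability at most
\[
\frac{1-e^{-\eps}}{1-e^{-\eps(T-L)/L}}\le2\eps\ .
\]
Somebody disobeys by step $\min\{H,T,S+L-1\}$ with probability at most $T\zeta\le\eps$. If neither happens, the launch occurs by step $T$ unless more than $\eps\tau/2$ active steps select a blocked player. Each does so with probability $L/n$. By Markov's inequality and \eqref{eq:small}, this last failure has probability at most $\eps$. Hence $\Pr[H\le T]\ge1-4\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:public}}
\begin{proof}
Let $\xi_t:=\Pr[\ell_{t-1}=\tau-1\mid z_1,\dots,z_t,\ t\le H]$. By symmetry among the players, an idle reviser has posterior
\[
\mu_t=\frac{(n-\tau+1)\,\xi_t}{\E[\,n-\ell_{t-1}\mid z_1,\dots,z_t,\ t\le H\,]}\le\xi_t\ .
\]
Put $\eta:=1/(1+\beta g\tau)$. Let $Z$ be the first step $t\le H$ with $\xi_t>\eta$, or $\infty$ if there is none. Call step $t$ \emph{quiet} if $t\le\min\{T,H\}$ and $t<Z$. Whether a step is quiet is determined before its reviser is drawn. In a quiet step, an idle reviser enters with probability at most $q(g\eta)\le e^{1/\tau}p$.

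Let $N_k$ be the expected number of quiet steps that start at level $k$, and let $U_k$ be the expected number of entries among them. The quiet steps form an initial segment of time. Counting crossings as in \eqref{eq:cross},
\[
(1-p)\frac{k+1}{n}N_{k+1}\le U_k\le e^{1/\tau}p\,\frac{n-k}{n}N_k\qquad(k\le\tau-2)\ .
\]
Since $p(n-k)\pi(k)=(1-p)(k+1)\pi(k+1)$, both $N_{k+1}$ and $U_k$ are at most $e^{1/\tau}N_k\,\pi(k+1)/\pi(k)$. Iterating from level $\ell$, where $N_\ell\le T$, gives
\[
U_{\tau-2}\le e\,T\,\pi(\tau-1)/\pi(\ell)\ .
\]
Let $D$ be the event that some quiet step reaches level $\tau-1$, so that $\Pr[D]\le U_{\tau-2}$. By the definition of $Z$,
\[
\Pr[D,\ Z\le T]\ge\Pr[Z\le T,\ \ell_{Z-1}=\tau-1]\ge\eta\Pr[Z\le T]\ .
\]
Also, $H\le T<Z$ implies $D$. Therefore
\[
\Pr[H\le T]\le\Pr[Z\le T]+\Pr[D,\ Z>T]\le\Pr[D]/\eta\ ,
\]
which is at most the stated bound.
\end{proof}

\end{document}
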